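# A Short Proof of Stability for Stabilizing Value Iteration with Approximation Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate value iteration started from a stabilizing policy is considered for undiscounted discrete-time problems with a positive definite state cost $Q$. The cost of the initial policy is assumed to be at most $\gamma Q$ on a compact domain. The error of each iteration is assumed to be at most $cQ$ on a set that contains this domain and that the policies do not leave. Heydari proved stability and estimated the region of attraction for small $c$, with separate arguments for a fixed policy and for a policy that changes during operation. Both cases are derived here from one inequality, by using the error-free iterates as Lyapunov functions for the approximate policies. The proof works whenever $c<1/(2\gamma-1)$, which is more than twice the earlier range for a fixed policy and more than four times the earlier range for an evolving one. An example shows that this constant cannot be increased for a fixed policy.

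## I. Introduction

Value iteration (VI) is one of the basic algorithms of adaptive dynamic programming (ADP). When it is run online, the plant is driven by policies that have not yet converged and that are computed from inexact value functions. One therefore needs to know how much approximation error can be tolerated before stability is lost.

Heydari [1] studied this question for VI started from the value function of an admissible policy. The principal result of that paper concerns approximate VI (AVI) and is stated in three parts, [1, Theorems 7–9]. Let the state cost $Q$ be positive definite, let the cost of the initial policy be at most $\gamma Q$, and let each error be at most $cQ$. Then every single policy is stabilizing if

$$c<1+2\gamma-\sqrt{4\gamma^2+4\gamma}, \tag{1}$$

and the evolving policy is stabilizing if

$$c<1+4\gamma-\sqrt{16\gamma^2+8\gamma}. \tag{2}$$

In both cases, sublevel sets of the approximate value functions estimate the region of attraction.

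The errors destroy the monotonicity of the iterates. In [1] it is replaced by a "semi-monotonicity" lemma whose correction term is a sum along an auxiliary trajectory. This term is bounded using two auxiliary value iterations and is then accumulated along the closed-loop trajectory. The journal version [2] allows each policy to be held for several steps and keeps the same method and constants. Related work includes [3], [4] on multiplicative error bounds, [5] on practical stability of AVI for more general costs, and [6] on stopping criteria for exact VI.

The present study observes that no substitute for monotonicity is needed. The exact iterates are monotone, and the approximate ones stay within factors $1\pm c$ of them. As a result, the $i$th exact iterate contracts along the $i$th approximate policy, and moving on to a later iterate can only lower the Lyapunov function. This gives all three parts of the theorem for $c<1/(2\gamma-1)$. The complete argument consists of Lemmas 1 and 2 and the proof of Theorem 2, and it uses no outside result. A convention on the domain of the iteration, which is tacit in [1] and cannot simply be dropped, is made explicit in Section III.

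The ingredients are familiar. Lemma 1 is the classical monotonicity of VI; see [1, Lemma 1] and [7]. Lemma 2 is a comparison of the kind used in relaxed dynamic programming [8], and its initial case is [2, Eq. (17)]. Approximate iterates are also compared with multiples of exact ones in the error and stability analyses of [3], [4]. Judging an approximately greedy policy by an exact value function goes back at least to [9]. Turning a bound $V\le\gamma Q$ into geometric decay is standard in predictive control [10]. What is added here is their combination into a single estimate for fixed and evolving policies, together with the resulting constant and its sharpness.

Section II states the problem and Section III describes the two iterations. Section IV treats exact VI. Section V proves the main theorem and gives the example, and Section VI concludes.

## II. Problem Formulation

Consider the system and cost

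$$x_{k+1}=f(x_k,u_k),\qquad J=\sum_{k=0}^\infty U(x_k,u_k),\qquad U(x,u)=Q(x)+u^TRu.$$

Here $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ is continuous with $f(0,0)=0$, the function $Q\ge0$ is continuous with $Q(0)=0$, and the matrix $R$ is positive definite. Let $V^*(x)$ be the infimum of $J$ over all control sequences when $x_0=x$. Value functions may take the value $+\infty$. The domain of interest $\Omega$ is a compact set containing the origin.

**Definition 1.** A *schedule* is a non-decreasing sequence $i_0\le i_1\le\cdots$ of non-negative integers. A sequence of policies is run on this schedule if the policy with index $i_k$ is applied at time $k$.

A constant schedule gives a fixed policy, and $i_k=k$ gives the evolving policy of [1].

**Definition 2.** A set is an *estimate of the region of attraction* (EROA) if every closed-loop trajectory starting in it remains in $\Omega$ and converges to the origin.

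## III. ADP-Based Solutions

Let $X\supseteq\Omega$ be the set on which the iteration is carried out. For $W:X\to[0,\infty]$ and $x\in X$, define

$$SW(x)=\inf\big\{u^TRu+W(f(x,u)) : f(x,u)\in X\big\}.$$

The operator $S$ is monotone: $W\le W'$ implies $SW\le SW'$.

Let $h^{-1}$ be an initial policy that keeps $X$ invariant, and let $(\xi_k,v_k)$ be the states and controls that it generates from $\xi_0=x$. *Stabilizing VI* is given on $X$ by

$$V^0(x)=\sum_{k=0}^\infty U(\xi_k,v_k),\qquad V^{i+1}=Q+SV^i. \tag{3}$$

*Stabilizing AVI*, with errors $\epsilon^{-1},\epsilon^0,\epsilon^1,\dots$, is given on $X$ by

$$\hat V^0(x)=\sum_{k=0}^\infty\big(U(\xi_k,v_k)+\epsilon^{-1}(\xi_k)\big),\qquad \hat V^{i+1}=Q+\epsilon^i+S\hat V^i. \tag{4}$$

The series for $\hat V^0$ is the solution of the approximate policy evaluation equation used in [1], and it is written out in [2, Eq. (14)]. As in [1], the policies $h^i(x)$ and $\hat h^i(x)$ are minimizers in $SV^i(x)$ and $S\hat V^i(x)$, and they are assumed to exist whenever they are applied. Any choice of minimizers is allowed. The sublevel sets are denoted by

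$$\mathcal B^i_r=\{x\in X:V^i(x)\le r\},\qquad \hat{\mathcal B}^i_r=\{x\in X:\hat V^i(x)\le r\},\qquad \mathcal B^*_r=\{x\in\mathbb R^n:V^*(x)\le r\}.$$

*The role of $X$.* In [1] the recursion and the error bound are written for $x\in\Omega$, but the proofs also apply them at successor states. Thus either they are meant to hold everywhere, or the policies are meant to stay in $\Omega$. These two readings are the cases $X=\mathbb R^n$ and $X=\Omega$. In the second case, an unconstrained minimizer whose successor lies in $\Omega$ is also a minimizer in $S$.

Some such convention is necessary. Take $f(x,u)=x+u$, $U=x^2+u^2$, $\Omega=[-1,1]$ and $h^{-1}(x)=-x$. A continuous $\hat V^0$ may equal $V^0=2x^2$ on $\Omega$ and have $\hat V^0(2)=-5$. There is then no error on $\Omega$, yet unconstrained minimization sends the origin out of $\Omega$.

## IV. Analysis of the Exact Iteration

Only the following lemma is needed in Section V.

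**Lemma 1.** *For every $i\ge 0$, one has $Q\le V^*\le V^{i+1}\le V^i$ on $X$.*

*Proof:* Since $V^0(x)=U(x,h^{-1}(x))+V^0(f(x,h^{-1}(x)))$, one has $V^1\le V^0$. Monotonicity of $S$ then gives $V^{i+1}\le V^i$ for all $i$.

The definition of $V^*$ gives $Q\le V^*\le V^0$. It also gives $V^*(x)\le U(x,u)+V^*(f(x,u))$ for every $u$, so $V^*\le Q+SV^*$. Hence $V^*\le V^i$ implies $V^*\le V^{i+1}$. ∎

Without errors, $Q$ may be semi-definite and no constant $\gamma$ is required. For completeness, the stability statements of [1, Theorems 2, 3 and 5] are recovered next, without using continuity of the iterates.

**Assumption 1.** The origin is the only initial state from which $Q$ vanishes along the whole trajectory of $x_{k+1}=f(x_k,0)$. Moreover, $V^0\le W$ on $\Omega$ for a continuous function $W$ with $W(0)=0$.

**Theorem 1.** *Let Assumption 1 hold, and let the policies $h^i$ be run on any schedule.*

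*(a) Every trajectory contained in $\Omega$ converges to the origin. If the origin is interior to $\Omega$, it is asymptotically stable.*

*(b) The set $\mathcal B^{i_0}_r$ is an EROA if $\mathcal B^*_r\subset\Omega$. For a constant schedule, $\mathcal B^{i_0}_r\subset\Omega$ suffices.*

*(c) If $X=\mathbb R^n$ and $\mathcal B^*_r\subset\Omega$ for some $r>0$, then $V^i\to V^*$ pointwise.*

*Proof:* First, if $y_j\in\Omega$ and $V^*(y_j)\to0$, then $y_j\to0$. To see this, let a subsequence converge to $y$, and choose control sequences from $y_j$ whose costs tend to zero. For each $k$ the $k$th control tends to zero. By continuity, the $k$th state tends to that of the unforced trajectory from $y$, and $Q$ vanishes there. Hence $y=0$.

By Lemma 1, along the closed loop,

$$U(x_k,u_k)+V^{i_{k+1}}(x_{k+1})\le U(x_k,u_k)+V^{i_k}(x_{k+1})=V^{i_k+1}(x_k)\le V^{i_k}(x_k).$$

Thus $V^{i_k}(x_k)$ is non-increasing, and $V^*(x_k)\le\sum_{l\ge k}U(x_l,u_l)\le V^{i_0}(x_0)$. The tails of this series tend to zero, so a trajectory in $\Omega$ converges to the origin. The same inequalities give (b).

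For $x_0\in\Omega$, both $V^*(x_k)$ and $u_k^TRu_k$ are at most $W(x_0)$. Let the origin be interior to $\Omega$ and let $x_0$ be small. Then $x_k\in\Omega$ forces $(x_k,u_k)$ to be close to $(0,0)$, uniformly in $k$, so $x_{k+1}$ is small and lies in $\Omega$. Induction gives stability.

For (c), take any control sequence of finite cost $J$. Then $V^*(x_k)\to0$, so $x_k$ eventually lies in $\Omega$ and tends to the origin. By (3), $V^i(x_0)\le J+V^0(x_i)$, and $V^0(x_i)\le W(x_i)\to0$. Hence $\lim_iV^i\le V^*$, and Lemma 1 gives equality. ∎

The argument for (c) is of the type used in [7]. Its sublevel hypothesis is not listed in [1, Theorem 4], but it cannot be omitted. For $f=2x+u$, $Q=x^2/(1+x^4)$, $R=1$ and $h^{-1}(x)=-2x$, induction gives $V^i\ge3x^2$, whereas zero control gives $V^*(1)<1$.

## V. Analysis of the Approximate Iteration

The following assumption replaces Assumption 1. The exact iterates serve only for comparison and never have to be computed.

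**Assumption 2.** The function $Q$ is positive definite. There are constants $\gamma\ge1$ and $c\in[0,1)$ such that $V^0\le\gamma Q$ on $\Omega$ and $|\epsilon^i|\le cQ$ on $X$ for all $i\ge-1$.

Requiring $\gamma\ge1$ is no restriction, because $Q\le V^0$.

**Lemma 2.** *Under Assumption 2, for every $i\ge0$, on $X$,*

$$(1-c)V^i\le\hat V^i\le(1+c)V^i, \tag{5}$$

$$(1-c)SV^i\le S\hat V^i\le(1+c)SV^i. \tag{6}$$

*Proof:* For $i=0$, (5) follows by comparing the two series term by term. Since $u^TRu\ge0$, (5) implies (6). Adding $(1-c)Q\le Q+\epsilon^i\le(1+c)Q$ to (6) gives (5) for $i+1$. ∎

**Theorem 2 (main theorem).** *Let Assumption 2 hold with $c<1/(2\gamma-1)$, or equivalently with*

$$\rho:=\frac{1+c}{1-c}\Big(1-\frac1\gamma\Big)<1.$$

*Let the policies $\hat h^i$ be run on any schedule.*

*(a) As long as the trajectory has stayed in $\Omega$, one has $Q(x_k)\le\gamma\rho^kQ(x_0)$. Every trajectory contained in $\Omega$ converges to the origin. If the origin is interior to $\Omega$, it is asymptotically stable.*

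*(b) If the schedule is constant, equal to $i$, and $\hat{\mathcal B}^i_r\subset\Omega$, then $\hat{\mathcal B}^i_r$ is invariant and is an EROA.*

*(c) If $\mathcal B^*_r\subset\Omega$, then $\hat{\mathcal B}^{i_0}_{(1-c)r}$ is an EROA.*

*Proof:* Let $x\in\Omega$, $u=\hat h^i(x)$ and $x^+=f(x,u)$. Lemma 1 gives $V^{i+1}(x)\le V^i(x)\le\gamma Q(x)$. Therefore, by (6) and (3),

$$u^TRu+\hat V^i(x^+)=S\hat V^i(x)\le(1+c)\big(V^{i+1}(x)-Q(x)\big)\le\rho\,(1-c)V^i(x). \tag{7}$$

Applying $(1-c)V^i\le\hat V^i$ on the right of (7), or on the left, gives respectively

$$\hat V^i(x^+)\le\rho\,\hat V^i(x)\qquad\text{and}\qquad V^i(x^+)\le\rho\,V^i(x). \tag{8}$$

Since $V^{i_{k+1}}\le V^{i_k}$, the second inequality can be iterated along any schedule. If $x_0,\dots,x_{k-1}\in\Omega$, and $x_0\in\Omega$ when $k=0$, this yields

$$Q(x_k)\le V^*(x_k)\le V^{i_k}(x_k)\le\rho^kV^{i_0}(x_0)\le\gamma\rho^kQ(x_0). \tag{9}$$

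As $Q$ is continuous and positive definite and $\Omega$ is compact, every trajectory contained in $\Omega$ converges to the origin.

In (b), the first inequality of (8) keeps the trajectory in $\hat{\mathcal B}^i_r\subset\Omega$. In (c), (5) gives $V^*(x_0)\le V^{i_0}(x_0)\le r$, so $x_0\in\Omega$. Then (9) keeps the trajectory in $\mathcal B^*_r\subset\Omega$ by induction. In both cases the trajectory converges.

It remains to check Lyapunov stability. Let $N\subset\Omega$ be a neighborhood of the origin. Since $Q$ and $R$ are positive definite, $\Omega$ is compact and $f$ is continuous at $(0,0)$, there is $\eta>0$ such that $x\in\Omega$ and $U(x,u)\le\eta$ imply $f(x,u)\in N$. By (7) and (9), $U(x_k,u_k)\le2\gamma Q(x_0)$ as long as the trajectory has stayed in $\Omega$. Hence it never leaves $N$ if $x_0\in N$ and $2\gamma Q(x_0)\le\eta$. ∎

Theorem 2 contains [1, Theorems 7–9]. The right-hand sides of (1) and (2) equal

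$$\frac1{1+2\gamma+\sqrt{4\gamma^2+4\gamma}}<\frac1{4\gamma+1}\qquad\text{and}\qquad\frac1{1+4\gamma+\sqrt{16\gamma^2+8\gamma}}<\frac1{8\gamma+1}.$$

Either condition therefore implies both $c<1/(2\gamma-1)$ and $c<1/2$.

- Parts (a) and (b) with a constant schedule give Theorem 7 of [1].
- Part (a) with $i_k=k$ gives Theorem 8.
- Part (c) with $i_k=k$ gives Theorem 9, because $\hat{\mathcal B}^0_{r/2}\subset\hat{\mathcal B}^0_{(1-c)r}$.

If the approximator is continuous, as assumed in [1], these estimates are closed subsets of $\Omega$ and hence compact. Continuity of the approximator is not needed otherwise. Policies held for several steps, as in [2], are covered by the general schedule.

The last result shows that the short argument does not lose anything in the constant.

**Theorem 3.** *For every $\gamma>1$ and $c\in(1/(2\gamma-1),1)$, there is a problem satisfying Assumption 2, with linear dynamics and with the origin interior to $\Omega$, for which the fixed policy $\hat h^1$ is not asymptotically stabilizing.*

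*Proof:* Put $\delta=\frac14\min\{1-c,\ c(2\gamma-1)-1\}$ and $\beta=\gamma-1-\delta>0$. With state $(y,z)\in\mathbb R^2$, let

$$f(y,z,u)=(y-u,\ \beta u),\qquad U=|y|+|z|+u^2,\qquad X=\Omega=\{|y|\le\delta,\ |z|\le\beta\delta\}.$$

The policy $h^{-1}(y,z)=y$ keeps $\Omega$ invariant and reaches the origin in two steps. Its cost is $V^0=(1+\beta)|y|+|z|+y^2$, which is at most $\gamma Q$ on $\Omega$.

For $a,b>0$, consider the strictly convex function

$$u\mapsto u^2+(y-u)^2+a|y-u|+b|u|.$$

Its one-sided derivatives show that the minimizer is $u=y$ if $a-b\ge2|y|$, and $u=0$ if $b-a\ge2|y|$. Both controls keep the state in $\Omega$. Fix $a=(1-c)(1+\beta)$.

Choose $\epsilon^{-1}=-cQ$, so that $\hat V^0=a|y|+(1-c)|z|+y^2$. The minimization in $S\hat V^0$ has $b=(1-c)\beta$, and $a-b=1-c\ge2\delta$. Hence $\hat h^0=y$ and $S\hat V^0=y^2+(1-c)\beta|y|$.

Choose $\epsilon^0=c(|z|-|y|)$, so that $\hat V^1=a|y|+(1+c)|z|+y^2$. The later errors may be taken to be zero. The minimization in $S\hat V^1$ has $b=(1+c)\beta$, and

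$$b-a=c(2\gamma-1)-1-2c\delta\ge2\delta.$$

Hence $\hat h^1=0$ on $\Omega$, and every point $(y,0)\in\Omega$ is an equilibrium of the closed loop. ∎

The example uses a constant schedule. It does not decide the best constant for the particular schedule $i_k=k$.

## VI. Conclusions

Under Assumption 2, the stability and region-of-attraction results for stabilizing AVI follow from two elementary inductions and the one-step estimate (7). The Lyapunov functions are the exact iterates, which decrease with the iteration index, so an evolving policy needs no separate argument and no smaller error bound. The resulting threshold $1/(2\gamma-1)$ is valid for every non-decreasing schedule and cannot be increased for fixed policies.
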